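# Convex Blind Deconvolution with Too Few Masks Clips the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what nuclear norm minimization returns when the number $m$ of random masks is below the coherence of the unmasked signal. Clip the Fourier magnitudes of that signal until its coherence equals $m$. If most of the remaining energy lies well below the clipping level, and $m$ exceeds the median coherence of the clipped signal by a large multiple of $\log^2 n$ in dimension $n$, then with high probability every minimizer is nearly rank one. Its leading factors are close to the true masked signal and to the clipped signal.

## 1. Introduction

Random masks make blind deconvolution well posed without a subspace model. One observes the convolutions of an unknown $x\in\mathbb R^n$ with $m$ randomly modulated copies of an unknown $z$. Using the lifting of [2], Tang and Recht [1] proposed to recover $xz^T$ by nuclear norm minimization. Their guarantee asks for $m\gtrsim\mu\log^3n$, where the coherence $\mu$ is the peak-to-average ratio of the power spectrum of $x$. Bahmani and Romberg [3] proved recovery from order $\mu\log^2n\,\log(en/\mu)\log\log n$ masks, and Li and Xia [4] proved stability under noise at a comparable rate. All of these results need more than $\mu$ masks.

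Many signals do not allow this. In coded exposure photography the unmasked signal is the image. An image whose mean is comparable to its fluctuations has $\mu$ of order $n$. An image with a $1/f$ amplitude spectrum has $\mu$ of order $n/\log n$. Yet the deblurring experiment in [1] uses 20 masks for $256\times256$ pixels. We therefore ask what the convex program computes when $m<\mu$.

Under two conditions on the spread of the spectrum, stated in Theorem 3.2, the program acts as a limiter. Up to small errors, it returns $z$, keeps the Fourier phases of $x$, and cuts the Fourier magnitudes of $x$ at the level that brings the coherence down to $m$. Under the same conditions, exact recovery sets in at $m\approx\mu$, with constant one and no logarithmic factor. For a $1/f$ image, $\log^5n$ masks determine $z$ with vanishing error. With $n^\gamma$ masks, $0<\gamma<1$, the squared correlation between the returned image and the true one tends to $\gamma$.

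The clipping is a bias of the relaxation. When the spectrum of $x$ has no zeros, the linear method of Ling and Strohmer [5] needs only order $\log^2n$ masks. We know of no earlier description of the minimizer for $m<\mu$.

Several ideas in the proof come from elsewhere. Clipping solves the extremal problem for the $\ell_1$–$\ell_2$ interpolation norm used in [6]. The split into a low-rank part and a few costly columns is imposed by design in outlier pursuit [7], whereas here the nuclear norm produces it unaided. We use dual certificates as in [8], and we adapt the moment comparison of Bandeira and van Handel [9].

## 2. Problem Setup

Signals are indexed by a finite abelian group of order $n\ge3$, such as $\mathbb Z_n$ or, for images, $\mathbb Z_K^2$. We write $\chi_k$ for its characters and $U$ for the unitary Fourier matrix, so that $(Ux)_k=n^{-1/2}\sum_jx_j\overline{\chi_k(j)}$. Unmarked norms are Euclidean or spectral.

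Fix real signals $x\ne0$ and $z$ with $\|z\|=1$. The masks $b^1,\dots,b^m$ have independent uniform $\pm1$ entries, and we observe

$$y^i=x\circledast(b^i\odot z),\qquad i=1,\dots,m. \tag{1}$$

Here $\circledast$ is circular convolution and $\odot$ is the entrywise product. The program of [1] is

$$\underset{M\in\mathbb R^{n\times n}}{\text{minimize}}\ \|M\|_*\quad\text{subject to}\quad\sum_jM_{l-j,\,j}\,b^i_j=y^i_l\ \text{ for all } i,l. \tag{2}$$

Its output is the best rank-one approximation $x^\sharp(z^\sharp)^T$ of a minimizer $\hat M$, normalized by $\|z^\sharp\|=1$ and $z^Tz^\sharp\ge0$. We put

$$a_k=|(Ux)_k|,\qquad \mu=\mu(x)=n\|a\|_\infty^2/\|a\|^2 .$$

## 3. Convex Blind Deconvolution Below the Threshold

### 3.1. Which Signal Does the Program Prefer?

We begin with an informal calculation. In the Fourier domain, the measurements reveal an $m$-dimensional projection of each row of $M$. Such a projection has about $\sqrt{m/n}$ times the length of the row. The program can therefore explain amplitudes $u_k$ jointly by a rank-one matrix, and explain the remainders $a_k-u_k$ one row at a time. The cost is at most about

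$$\|u\|+\sqrt{m/n}\,\|a-u\|_1 .$$

This expression is smallest when $u$ is a clipped copy of $a$.

**Definition** Suppose $a$ has more than $n/m$ nonzero entries. The *clipping level* is the number $\tau>0$ for which

$$u_k=\min(a_k,\tau)\qquad\text{satisfies}\qquad\tau^2=\frac mn\|u\|^2. \tag{3}$$

The *clipped signal* $\tilde x$ has the Fourier phases of $x$ and the Fourier magnitudes $u_k$. Its *median coherence* $\mu_{1/2}$ is the least $\lambda$ such that the frequencies with $nu_k^2\le\lambda\|u\|^2$ carry at least half of $\|u\|^2$. Its *load* is

$$\eta=\frac{\sum_ka_ku_k^3}{\tau^2\|u\|^2}. \tag{4}$$

The support assumption costs little: with fewer than $n/m$ nonzero frequencies, $z$ is not determined even when $x$ is known. The load is small when most of the energy of $\tilde x$ lies well below the level $\tau$ and the row-by-row part of the cost above is small compared with $\|u\|$.

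**Lemma 3.1** *The level $\tau$ exists and is unique. Moreover $\mu(\tilde x)=\min(\mu,m)$, and $\tilde x=x$ exactly when $m\ge\mu$.*

*Proof.* Equation (3) reads $\sum_k\min(a_k/\tau,1)^2=n/m$. The left side equals the size of the support until $\tau$ reaches the least nonzero $a_k$. It then decreases strictly and continuously to zero, and it equals $n/\mu$ at $\tau=\|a\|_\infty$. Thus $\tau\ge\|a\|_\infty$ exactly when $m\ge\mu$. Otherwise $\|u\|_\infty=\tau$, and (3) gives $\mu(\tilde x)=m$. ∎

### 3.2. Main Result

**Theorem 3.2** *For every $\beta>0$ there are positive constants $c_0,C_0,C$ with the following property. Let $x$ be as in the Definition, let $0<\varepsilon\le1/2$, and suppose*

$$m\ge C_0\,(\mu_{1/2}+\varepsilon^{-2})\log^2n,\qquad\eta\le c_0\,\varepsilon^3. \tag{5}$$

*Define the set of peaks and its weight by*

$$S=\{k:a_k>(1-\varepsilon)\tau\},\qquad\rho=\frac{\tau\sum_{k\in S}a_k}{\|\tilde x\|^2}\le8\eta .$$

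*With probability $1-O(n^{-\beta})$, the following hold for every minimizer $\hat M$ of (2).*

*(a) The minimizer is nearly rank one and reveals the masked signal:*

$$\|\hat M-x^\sharp(z^\sharp)^T\|_*\le C\rho\,\|\tilde x\|,\qquad\|z^\sharp-z\|\le C\rho\sqrt\varepsilon .$$

*(b) The other factor is close to the clipped signal:*

$$\|x^\sharp-\tilde x\|\le C\sqrt{\rho\varepsilon}\,\|\tilde x\| .$$

*(c) On the peaks, the weighted average error is bounded on the scale of $\tau$:*

$$\sum_{k\in S}a_k\,|(Ux^\sharp-U\tilde x)_k|\le C\sqrt\varepsilon\,\frac{\|x\|}{\|\tilde x\|}\;\tau\sum_{k\in S}a_k .$$

*(d) If $\mu\le(1-\varepsilon)^2m$, then $xz^T$ is the unique minimizer. If $\mu>(1+\varepsilon)^2m$, then $xz^T$ is not a minimizer.*

Nothing is assumed about $z$, and $\mu$ does not appear in (5). Parts (a) and (b) show that a dominant singular value in $\hat M$ is no evidence that $x$ has been recovered. Part (c) is useful when the peaks are too few to be seen in the Euclidean norm.

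The theorem also covers the usual regime. If $m>\mu$, then $\mu_{1/2}\le\mu$ and $\eta\le\mu/m$, so (d) gives exact recovery of any fixed pair when $m\gtrsim\mu\log^2n$. We do not claim that (5) is optimal. In particular, the theorem does not cover an ideal band-pass filter with $m$ comparable to $\mu$.

## 4. Two Examples

We apply the theorem to a one-dimensional random signal and to an image. Limits are in probability as $n\to\infty$, and $z$ is any sequence of unit vectors.

**Corollary 4.1** *Let $x=\theta\mathbf 1+g$, where $g\sim N(0,I_n)$ is independent of the masks, $0<\theta\le1$, and $\theta^2n/\log n\to\infty$. Suppose $m/\log^2n\to\infty$ and $m/n\to0$. Then $\|z^\sharp-z\|\to0$, and the mean of the entries of $x^\sharp$ is*

$$(1+o(1))\min\big(\theta,\sqrt{m/n}\big).$$

*The probability of exact recovery tends to one if $\liminf m/\mu>1$, and to zero if $\limsup m/\mu<1$.*

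*Proof.* With probability tending to one, $(Ux)_0=(1+o(1))\theta\sqrt n$ and

$$\sum_{k\ne0}a_k^2=(1+o(1))n,\qquad\sum_{k\ne0}a_k^4=O(n),\qquad\max_{k\ne0}a_k^2=O(\log n).$$

Hence $\tau^2=(1+o(1))m$, $S\subseteq\{0\}$ and $\|x\|/\|\tilde x\|=O(1)$. The fourth moment bound gives $\mu_{1/2}=O(1)$ and $\eta=O(\sqrt{m/n}+1/m)$. Thus (5) holds with some $\varepsilon\to0$. If $S$ is empty, then $x^\sharp=x=\tilde x$ by (b). Otherwise (c) gives $(Ux^\sharp)_0=u_0+o(\tau)=(1+o(1))u_0$. The other claims follow from (a) and (d). ∎

**Corollary 4.2** *Let $n=K^2$, and let $x$ be an image on $\mathbb Z_K^2$ with $a_k=1/(1+|k|)$ for $k\in(-K/2,K/2]^2$. Suppose $\log^5n\le m\le n^\gamma$ for a fixed $\gamma<1$. Then $\mu\sim n/(\pi\log n)$, and*

$$\|z^\sharp-z\|\to0,\qquad\frac{(x^Tx^\sharp)^2}{\|x\|^2\|x^\sharp\|^2}=\frac{\log m}{\log n}+o(1).$$

*Proof.* For $1/K\le t\le1$, comparison with an integral gives

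$$\sum_k\min(a_k,t)^2=\pi\log(nt^2)+O(1).$$

It follows that $\|x\|^2\sim\pi\log n$, that $\tau$ lies in this range, and that $\|\tilde x\|^2\sim\pi\log m$.

Both $\tau\sum_{a_k>\tau}a_k$ and $\tau^{-2}\sum_{a_k\le\tau}a_k^4$ are $O(1)$. Hence $\eta=O(1/\log m)$ and $x^T\tilde x=\|\tilde x\|^2+O(1)$.

The frequencies with $u_k>\tau/(\sqrt{2C_0}\log n)$ contribute at most $2\pi\log\log n+O(1)$ to $\|u\|^2$. This is less than half of the total, so $\mu_{1/2}\le m/(2C_0\log^2n)$. Now apply (a) and (b) with $\varepsilon=(\log m)^{-1/4}$. ∎

In this example $\rho\|\tilde x\|^2=O(1)$, so (b) gives $\|x^\sharp-\tilde x\|\to0$. The clipped frequencies of $\tilde x$ carry energy tending to $\pi$. The theorem therefore resolves, in mean square, the flat plateau that replaces the low frequencies.

## 5. Proof of the Main Result

We construct an exact dual certificate for a signal clipped slightly below $\tau$. This certificate is nearly optimal for the data generated by $x$, and the small duality gap locates every minimizer.

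### 5.1. Notation and Tools

Scale $x$ so that $\|u\|=1$. Then $\tau=\sqrt{m/n}$. Put $\delta=\log n/\sqrt m$, so that $\delta\le\varepsilon/\sqrt{C_0}$. Constants $c,C$ may change between lines. They depend only on $\beta$, and not on $c_0$ or $C_0$. "With high probability" means with probability $1-O(n^{-\beta})$.

Let $B$ be the $m\times n$ matrix whose rows are the masks, and let $b_j$ be its $j$th column. Define

$$A_k=m^{-1/2}B\,\mathrm{diag}(\overline{\chi_k}),\qquad v_k=A_kz .$$

Let $P_k$ be the orthogonal projection onto the range of $A_k^*$, and let $\Pi_k$ be the orthogonal projection onto $v_k^\perp\subset\mathbb C^m$.

A real minimizer of (2) is also a minimizer over complex matrices, because taking real parts preserves the constraints and does not increase the nuclear norm. Set $X=(UM)^T\Phi$, where $\Phi$ is a diagonal unitary matrix with $(Ux)^T\Phi=a^T$. Taking Fourier transforms in (2) gives the equivalent problem

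$$\text{minimize }\|X\|_*\quad\text{subject to}\quad A_kX_k=a_kv_k\ \text{ for all }k. \tag{6}$$

Here $X_k$ is the $k$th column of $X$. We write $X_Q$ for the columns in a set $Q$, and $\langle Y,X\rangle=\mathrm{Re}\,\mathrm{tr}(Y^*X)$.

Call $Y$ *admissible* if $Y_k\in\mathrm{range}(A_k^*)$ for all $k$. For such $Y$, every feasible $X$ satisfies $\langle Y,X\rangle=\langle Y,za^T\rangle$. If $Y_k=w_kA_k^*\xi_k$ with real $w_k$, then $\|Y^*f\|^2=\sum_kw_k^2|\xi_k^*A_kf|^2$, and so

$$\|Y\|\le\max_k\|\xi_k\|\cdot\Big\|\sum_kw_k^2A_k^*A_k\Big\|^{1/2}. \tag{7}$$

We use four published results.

* **Convex concentration** (Talagrand; see [10]). A convex $L$-Lipschitz function of independent signs differs from its mean by more than $t$ with probability at most $Ce^{-ct^2/L^2}$.
* **Singular values** [11, Theorem 5.39]. With probability at least $1-2e^{-ct^2}$, the singular values of an $N\times m$ matrix of independent signs lie within $C\sqrt m+t$ of $\sqrt N$.
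* **Decoupling** [12]. For independent $b_j$, independent copies $b_j'$, and Banach space valued functions $f_{jl}$,
$$\mathbb P\Big(\Big\|\sum_{j\ne l}f_{jl}(b_j,b_l)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{j\ne l}f_{jl}(b_j,b_l')\Big\|\ge t\Big).$$
* **Matrix Chernoff** [13]. Let $H_j$ be independent positive semidefinite $n\times n$ matrices with $\|H_j\|\le R$ and $\|\sum_j\mathbb EH_j\|\le V$. Then $\mathbb P(\|\sum_jH_j\|\ge t)\le n(eV/t)^{t/R}$ for $t\ge eV$.

### 5.2. Four Estimates on the Masks

**Lemma 5.1** *With high probability, $\big|\|v_k\|-1\big|\le C\delta$ and $\|P_kz\|\le(1+C\delta+C\tau)\tau$ for all $k$.*

*Proof.* The function $B\mapsto\|A_kz\|$ is convex and $m^{-1/2}$-Lipschitz, and its second moment is one. Convex concentration and a union bound give the first claim. The second is trivial unless $\tau$ is below a small constant. In that case all $m$ singular values of $A_k$ are at least $(1-C\tau)/\tau$ with high probability, and $A_kP_kz=v_k$. ∎

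The leading constant one in the next lemma is what fixes the clipping level. As in [9], we compare moments with those of a matrix with independent entries.

**Lemma 5.2** *Fix weights $0\le\omega_k\le\tau^2$ with $\sum_k\omega_k\le s$. With high probability,*

$$\Big\|\sum_k\omega_kA_k^*A_k\Big\|^{1/2}\le(1+C\delta)(1+C\sqrt s).$$

*Proof.* We may assume $\sum_k\omega_k=s>0$. Put $\nu_k=\omega_k/s$, $\lambda=m/s$ and $r(j)=\sum_k\nu_k\chi_k(j)$. Then $n\nu_k\le\lambda$, and the matrix in question is $\Gamma/\lambda$, where $\Gamma_{jl}=r(j-l)\,b_j^Tb_l$.

Expand $\mathrm{tr}\,\Gamma^p$ over cyclic sequences $(j_1,\dots,j_p)$, and group them by the partition $\pi$ of $\{1,\dots,p\}$ that records equal indices:

$$\mathbb E\,\mathrm{tr}\,\Gamma^p=\sum_\pi\phi(\pi)D(\pi).$$

Here $\phi(\pi)=\mathbb E\prod_tb_{j_t}^Tb_{j_{t+1}}$ depends only on $\pi$ and $m$. It is nonnegative, being a sum of expectations of products of signs. The factor $D(\pi)$ is the sum of $\prod_tr(j_t-j_{t+1})$ over sequences with pattern exactly $\pi$. Let $T(\pi)$ be the same sum over all sequences that are constant on the blocks of $\pi$. We claim that

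$$|T(\pi)|\le n\lambda^{|\pi|-1}. \tag{8}$$

The blocks are the vertices of a connected multigraph with one edge for each factor $r$. Choose a spanning tree. On every other edge, including loops, substitute $r(j-l)=\sum_k\nu_k\chi_k(j)\overline{\chi_k(l)}$. This writes $T(\pi)$ as an average of sums that have a factor $r$ on each tree edge and a character at each vertex. For a character $\psi$,

$$\sum_jr(\pm(j-l))\,\psi(j)=n\nu_k\,\psi(l)\quad\text{for some }k.$$

Summing over a leaf therefore removes it, preserves the form of the sum, and costs a factor at most $\lambda$. The last vertex costs at most $n$. This proves (8).

Let $v=|\pi|$. Möbius inversion expresses $D(\pi)$ through the $T(\pi')$ with $\pi'$ coarser than or equal to $\pi$. The coefficient has modulus $\prod_i(n_i-1)!$, where the $i$th block of $\pi'$ merges $n_i$ blocks of $\pi$. This product counts the permutations of the $v$ blocks whose cycles are given by $\pi'$. The generating polynomial of permutations by number of cycles is $\lambda(\lambda+1)\cdots(\lambda+v-1)$. Hence, with $N=\lceil\lambda\rceil+p$,

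$$|D(\pi)|\le n(\lambda+1)\cdots(\lambda+v-1)\le\frac nN\,N(N-1)\cdots(N-v+1).$$

The falling factorial counts the sequences in $\{1,\dots,N\}^p$ with pattern $\pi$. Let $B_0$ be an $m\times N$ matrix of independent signs. Since $\phi\ge0$,

$$\mathbb E\,\mathrm{tr}\,\Gamma^p\le\frac nN\,\mathbb E\,\mathrm{tr}(B_0^TB_0)^p\le n\,\mathbb E\|B_0\|^{2p}\le n\big(\sqrt N+C\sqrt m+C\sqrt p\big)^{2p}.$$

Take $p=m$. By Markov's inequality, $\|\Gamma\|^{1/2}\le n^{(1+\beta)/(2m)}(\sqrt\lambda+C\sqrt m)$ with high probability. Divide by $\sqrt\lambda$. ∎

**Lemma 5.3** *Fix a real vector $w$ with $\|w\|\le1$ and $\|w\|_\infty\le\kappa\tau$. With high probability, the matrix with columns $w_k(A_k^*A_kz-z)$ has norm at most $C(\kappa+\delta)$.*

*Proof.* The matrix equals $\sum_{j\ne l}(b_j^Tb_l)E^{jl}$, where the only nonzero row of $E^{jl}$ is row $j$, with entries $z_lw_k\chi_k(j-l)/m$. By decoupling we may replace $b_l$ by $b_l'$. We may then add the terms $j=l$. They form a rank-one matrix of norm at most $\max_j|b_j^Tb_j'|/m$, which is at most $C\delta$ with high probability.

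The completed sum has entries $\chi_k(j)\,b_j^T\xi_k$, where $\xi_k=w_kA_k'z/\sqrt m$ and $A_k'$ is built from the copies. Condition on copies for which all $\|A_k'z\|\le2$. The rows $R_j$ are then independent, and orthogonality of characters gives

$$\sum_j\mathbb E\,R_j^*R_j=n\,\mathrm{diag}(\|\xi_k\|^2)\preceq4\kappa^2I .$$

The norm $\|R_j\|$ is a convex function of $b_j$. Its mean and its Lipschitz constant are at most $(\sum_k\|\xi_k\|^2)^{1/2}\le2/\sqrt m$. So with high probability $\|R_j\|^2\le R:=C\log n/m$ for all $j$. Matrix Chernoff, applied to $R_j^*R_j\mathbf 1\{\|R_j\|^2\le R\}$, bounds the squared norm by $C(\kappa^2+R\log n)\le C(\kappa^2+\delta^2)$. ∎

The last estimate is uniform, so we can apply it to vectors that depend on the masks.

**Lemma 5.4** *Fix a probability vector $\nu$ with $n\|\nu\|_\infty\le\lambda$, and suppose $\zeta:=\sqrt{\lambda/m}\,\log n\le1$. With high probability, for all $f,g\in\mathbb C^n$,*

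$$\Delta(f,g):=\sum_k\nu_k\,|(A_kf)^*A_kg-f^*g|\le C\zeta\,\|f\|\|g\| .$$

*Proof.* The function $\Delta$ is symmetric and is a seminorm in each argument. Let $\Delta_*$ be its maximum over unit vectors, and put $|f|_\nu^2=\sum_k\nu_k\|A_kf\|^2\le(1+\Delta_*)\|f\|^2$.

The columns of $A_k$ are unit vectors. For a uniformly random set $I$ of coordinates, this gives

$$(A_kf)^*A_kg-f^*g=4\,\mathbb E_I\,(A_kf_I)^*A_kg_{I^c}.$$

At the cost of a factor four, it therefore suffices to treat disjointly supported vectors.

Fix $f$ and $g$ supported on disjoint sets of size at most $s$, and condition on the columns $b_j$ in the support of $f$. Then $\Delta(f,g)$ is a seminorm in the remaining columns. Its mean is at most $|f|_\nu\|g\|/\sqrt m$. For arbitrary real columns, Cauchy–Schwarz and Parseval give

$$\Delta(f,g)\le|f|_\nu\sqrt{\lambda/m}\,\Big(\sum_j|g_j|^2\|b_j\|^2\Big)^{1/2},$$

so its Lipschitz constant is at most $|f|_\nu\sqrt{\lambda/m}\,\|g\|_\infty$. Since $\lambda\ge1$, convex concentration yields

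$$\Delta(f,g)\le C\sqrt{1+\Delta_*}\,\sqrt{\frac{\lambda s\log n}{m}}\;\|f\|\,\|g\|_\infty \tag{9}$$

outside an event of probability $n^{-C's}$. We can make $C'$ as large as needed by increasing $C$.

Take a union bound over $s$, over the at most $(n+1)^{2s}$ pairs of supports, and over $1/4$-nets of the unit $\ell_2$ ball for $f$ and the unit $\ell_\infty$ ball for $g$. Each net has at most $9^{2s}$ points, and the supremum over the balls is at most twice the maximum over the nets. Thus (9) holds for all $s$ and all such pairs simultaneously.

Now let $f,g$ be disjointly supported vectors of norm at most one. Let $f_\ell$ keep the entries of $f$ ranked $2^\ell,\dots,2^{\ell+1}-1$ in decreasing modulus. Then $\sum_\ell2^\ell\|f_\ell\|_\infty^2\le3$, so $\sum_\ell2^{\ell/2}\|f_\ell\|_\infty\le C\sqrt{\log n}$. The same holds for $g$. By (9),

$$\Delta(f,g)\le\sum_\ell\Delta(f_{\le\ell},g_\ell)+\sum_\ell\Delta(g_{<\ell},f_\ell)\le C\zeta\sqrt{1+\Delta_*}.$$

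Hence $\Delta_*\le C\zeta\sqrt{1+\Delta_*}$, which implies $\Delta_*\le C\zeta$. ∎

### 5.3. A Certificate for the Clipped Signal

Define

$$u_k'=\min(a_k,(1-\varepsilon)\tau),\qquad w=u'/\|u'\| .$$

On $S$ we have $u_k\ge\tau/2$. This gives $\rho\le8\eta$ and $|S|\tau^2\le2\rho$. The vectors $u$ and $u'$ differ only on $S$, by at most $\varepsilon\tau$ in each entry. For small $c_0$ it follows that

$$1-4\varepsilon\rho\le\|u'\|\le1,\qquad\|u-u'\|\le\varepsilon\sqrt{2\rho},\qquad\|w\|_\infty\le(1-\varepsilon/2)\tau,\qquad w_k\le2u_k. \tag{10}$$

Let $\kappa^2=c_1\varepsilon$, where the small constant $c_1$ is fixed below, before $c_0$ and $C_0$. Divide the frequencies into loud and quiet ones,

$$L=\{k:w_k>\kappa\tau\},\qquad Q=\{k:w_k\le\kappa\tau\},$$

and let $F=\{k\in Q:nu_k^2\le\mu_{1/2}\}$. The loud frequencies carry little energy:

$$s:=\sum_{k\in L}w_k^2\le\frac{\sum_kw_k^4}{\kappa^2\tau^2}\le\frac{16\eta}{\kappa^2}\le\frac{16c_0}{c_1}\varepsilon^2. \tag{11}$$

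If $nu_k^2\le\mu_{1/2}$, then $u_k\le\tau/2$ by (5), and so $w_k\ge u_k$. Hence $\sum_{k\in F}w_k^2\ge1/2-s\ge1/4$.

Apply Lemma 5.4 with $\nu$ proportional to $w_k^2$ on $F$ and with $\lambda=16\mu_{1/2}$. For large $C_0$ it gives $\Delta_*\le1/6$. For a unit vector $h\perp z$, Lemma 5.1 gives

$$\|\Pi_kA_kh\|\ge1-\big|\|A_kh\|^2-1\big|-2|v_k^*A_kh| .$$

The $\nu$-average of the right side is at least $1-3\Delta_*\ge1/2$. Consequently, with high probability,

$$\Big\|\sum_{k\in F}w_k^2A_k^*A_k\Big\|\le2,\qquad\sum_{k\in F}w_k^2\|\Pi_kA_kh\|\ge\frac{\|h\|}8\quad\text{for all }h\perp z. \tag{12}$$

**Lemma 5.5** *With high probability there is an admissible matrix $Y=zw^T+W$ such that*

$$z^TW=0,\qquad Ww=0,\qquad\|W\|\le1-\varepsilon/4,\qquad\|W_Q\|\le\sqrt\varepsilon .$$

*Proof.* Let $Y^1$ have columns $w_kA_k^*v_k/\|v_k\|^2$. Then $z^TY^1=w^T$. Put

$$W^1=Y^1-zw^T=(I-zz^T)Y^1 .$$

For the loud columns, use (7), Lemma 5.1, and Lemma 5.2 with $\omega_k=w_k^2/(1-\varepsilon/2)^2$ on $L$. The quiet columns are obtained from the matrix of Lemma 5.3 by applying $I-zz^T$ and dividing column $k$ by $\|v_k\|^2$. We obtain

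$$\|W_L^1\|\le(1-\varepsilon/2)(1+C\delta+C\sqrt s),\qquad\|W_Q^1\|\le C(\kappa+\delta).$$

Since $\|w_L\|=\sqrt s$, the vector $g=W^1w\in z^\perp$ has norm at most $C(\kappa+\delta+\sqrt s)$.

We cancel $g$ using only the columns in $F$. The set

$$\Big\{\sum_{k\in F}w_k^2A_k^*\xi_k:\ \xi_k\perp v_k,\ \|\xi_k\|\le1\Big\}$$

is a compact convex subset of $z^\perp$. Its support function is the second sum in (12), so it contains the ball of radius $1/8$ in $z^\perp$. Choose $\xi_k\perp v_k$ with $\|\xi_k\|\le8\|g\|$ and $\sum_{k\in F}w_k^2A_k^*\xi_k=-g$.

Let $W^2$ have columns $w_kA_k^*\xi_k$ on $F$ and zero columns elsewhere. It is admissible, $z^TW^2=0$ and $W^2w=-g$. By (7) and (12), $\|W^2\|\le12\|g\|$. Thus $W=W^1+W^2$ satisfies both equalities, and

$$W_L=W_L^1,\qquad\|W_Q\|\le C(\kappa+\delta+\sqrt s).$$

Choose $c_1$ so that $C\kappa\le\sqrt\varepsilon/8$. By (11), we can then choose $c_0$ and $C_0$ so that $C(\delta+\sqrt s)\le\varepsilon/16$. This gives $\|W_Q\|\le\sqrt\varepsilon/4$ and

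$$\|W\|^2\le\|W_L\|^2+\|W_Q\|^2\le(1-7\varepsilon/16)^2+\varepsilon/16\le(1-\varepsilon/4)^2. \qquad ∎$$

### 5.4. Locating the Minimizers

The rest of the proof is deterministic on the events above. Let $\hat X$ be any minimizer of (6). If $S$ is nonempty, then $\tau^2\le2\rho\le16c_0\varepsilon^3$, and Lemma 5.1 gives

$$\|P_kz\|\le\tau_+:=(1+\varepsilon)\tau\quad\text{for all }k. \tag{13}$$

**Step 1: the optimal value.** The vector $d=a-u'$ is nonnegative, is supported on $S$, and satisfies $\tau\|d\|_1\le\rho$. The matrix with columns $u_k'z+d_kP_kz$ is feasible. Also $\|Y\|=1$, and $w_k\ge(1-\varepsilon)\tau$ on $S$. Therefore

$$\|u'\|+(1-\varepsilon)\tau\|d\|_1\le a^Tw=\langle Y,\hat X\rangle\le\|\hat X\|_*\le\|u'\|+\tau_+\|d\|_1. \tag{14}$$

The two ends differ by at most $2\varepsilon\rho$.

**Step 2: the part orthogonal to $z$.** Write

$$\hat X=z\alpha^T+hw^T+Z,$$

where $\alpha^T=z^T\hat X$, $h=(I-zz^T)\hat Xw$ and $Z=(I-zz^T)\hat X(I-ww^T)$. The nuclear norm dominates the sum of the nuclear norms of diagonal blocks, so $\|\hat X\|_*\ge\mathrm{Re}\,\alpha^Tw+\|Z\|_*$. On the other hand, $\langle Y,\hat X\rangle=\mathrm{Re}\,\alpha^Tw+\langle W,Z\rangle$. By (14) and Lemma 5.5,

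$$\|Z\|_*-\langle W,Z\rangle\le2\varepsilon\rho,\qquad\|Z\|_*\le8\rho. \tag{15}$$

The quiet columns of $Z$ are smaller still. Let $Z=\sum_i\sigma_ip_iq_i^*$ be a singular value decomposition. Since $\|q_i-W^*p_i\|^2\le2-2\,\mathrm{Re}\,q_i^*W^*p_i$, (15) gives $\sum_i\sigma_i\|q_i-W^*p_i\|^2\le4\varepsilon\rho$. By Cauchy–Schwarz,

$$\|Z_Q\|_*\le\sum_i\sigma_i\big(\|q_i-W^*p_i\|+\|W_Q\|\big)\le14\rho\sqrt\varepsilon .$$

The constraint at frequency $k$ reads

$$(\alpha_k-a_k)v_k+w_kA_kh+A_kZ_k=0. \tag{16}$$

Apply $\Pi_k$, take norms, multiply by $w_k$, and sum over $F$. Using (12), (7), and the duality of the spectral and nuclear norms, we find

$$\frac{\|h\|}8\le\sum_{k\in F}w_k\|A_kZ_k\|\le\sqrt2\,\|Z_Q\|_*\le C\rho\sqrt\varepsilon. \tag{17}$$

If $S$ is empty, then $\rho=0$, so $Z=0$ and $h=0$, and (16) forces $\alpha=a$. Thus $\hat X=za^T$ and $\tilde x=x$, and all claims hold. This case occurs when $\mu\le(1-\varepsilon)^2m$, which proves the first half of (d). From now on $S$ is nonempty.

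**Step 3: the optimal dual matrix.** Optimality in (6) provides an admissible $\hat Y$ with $\|\hat Y\|\le1$ and $\langle\hat Y,\hat X\rangle=\|\hat X\|_*$. This equality forces $\hat Y^*p=q$ for every singular pair $(p,q)$ of $\hat X$ with positive singular value. Put $t=\hat Y^*z$. By admissibility and (13),

$$\|t\|\le1,\qquad\|t\|_\infty\le\tau_+,\qquad\mathrm{Re}\,a^Tt=\|\hat X\|_* .$$

If $\hat X=za^T$, then $t=a/\|a\|$, and hence $\mu\le(1+\varepsilon)^2m$. This completes the proof of (d).

In general, substituting $a=u'+d$ and using (14) gives

$$\|u'\|\,(1-\mathrm{Re}\,w^Tt)+\sum_{k\in S}d_k(\tau_+-\mathrm{Re}\,t_k)\le2\varepsilon\rho .$$

Every term on the left is nonnegative. Moreover,

$$\|t-w\|^2\le2(1-\mathrm{Re}\,w^Tt),\qquad|t_k-\tau_+|^2\le2\tau_+(\tau_+-\mathrm{Re}\,t_k).$$

Together with (10) and the bound $|u_k-\tau_+|\le2\varepsilon\tau$ on $S$, these inequalities yield

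$$\|t-w\|+\|t-u\|\le C\sqrt{\varepsilon\rho},\qquad\sum_{k\in S}d_k|t_k-u_k|^2\le C\tau\varepsilon\rho. \tag{18}$$

Since $a_k\le d_k+\tau$, we also have $\sum_{k\in S}a_k|t_k-u_k|^2\le C\tau\varepsilon\rho$. As $\sum_{k\in S}a_k=\rho/\tau$, Cauchy–Schwarz gives

$$\sum_{k\in S}a_k|t_k-u_k|\le C\rho\sqrt\varepsilon. \tag{19}$$

**Step 4: the leading singular triple.** Let $\sigma pq^*$ be the best rank-one approximation of $\hat X$, with unit vectors $p,q$ and $z^Tp\ge0$. Undoing the change of variables shows that

$$z^\sharp=p,\qquad|(Ux^\sharp-U\tilde x)_k|=|\sigma q_k-u_k| .$$

By (10), (14) and (15),

$$1-C\rho\le\mathrm{Re}\,\alpha^Tw\le\sigma\le\|\hat X\|_*\le1+2\rho .$$

Hence $\|\hat X\|_*-\sigma\le C\rho$, which is the first bound in (a).

Since $q=\hat Y^*p$, we have $\|q-t\|\le\|p-z\|$. Since $Zw=0$, projecting $\hat Xq=\sigma p$ onto $z^\perp$ gives

$$\sigma(I-zz^T)p=(w^Tq)\,h+Z(q-w).$$

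The condition $z^Tp\ge0$ implies $\|p-z\|\le\sqrt2\,\|(I-zz^T)p\|$. Therefore

$$\frac\sigma{\sqrt2}\|p-z\|\le\|h\|+8\rho\,\big(\|p-z\|+\|t-w\|\big).$$

For small $c_0$, the term $8\rho\|p-z\|$ can be absorbed on the left. Then (17) and (18) give $\|p-z\|\le C\rho\sqrt\varepsilon$, which completes (a).

Finally, write

$$\sigma q-u=(\sigma-1)u+\sigma(q-t)+\sigma(t-u).$$

The three terms have Euclidean norms at most $C\rho$, $C\rho\sqrt\varepsilon$ and $C\sqrt{\varepsilon\rho}$. Since $\rho\le\varepsilon$, this proves (b).

In the seminorm $f\mapsto\sum_{k\in S}a_k|f_k|$, the same terms are at most $C\rho^2$, $C\|a\|\rho\sqrt\varepsilon$ and $C\rho\sqrt\varepsilon$. These bounds follow from $u_k\le\tau$, Cauchy–Schwarz, and (19), respectively. Since $\|a\|=\|x\|/\|\tilde x\|\ge1$, this proves (c). ∎

## References

1. G. Tang and B. Recht, "Convex blind deconvolution with random masks," in *Computational Optical Sensing and Imaging* (Optical Society of America, 2014).
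2. A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," IEEE Transactions on Information Theory **60**, 1711–1732 (2014).
3. S. Bahmani and J. Romberg, "Lifting for blind deconvolution in random mask imaging: identifiability and convex relaxation," SIAM Journal on Imaging Sciences **8**, 2203–2238 (2015).
4. S. Li and Y. Xia, "Stable recovery guarantees for blind deconvolution under random mask assumption," arXiv:2503.03765 (2025).
5. S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," SIAM Journal on Imaging Sciences **11**, 252–292 (2018).
6. S. J. Montgomery-Smith, "The distribution of Rademacher sums," Proceedings of the American Mathematical Society **109**, 517–522 (1990).
7. H. Xu, C. Caramanis, and S. Sanghavi, "Robust PCA via outlier pursuit," IEEE Transactions on Information Theory **58**, 3047–3064 (2012).
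8. E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," Foundations of Computational Mathematics **9**, 717–772 (2009).
9. A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," Annals of Probability **44**, 2479–2506 (2016).
10. M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
11. R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications* (Cambridge University Press, 2012), pp. 210–268.
12. V. H. de la Peña and S. J. Montgomery-Smith, "Decoupling inequalities for the tail probabilities of multivariate U-statistics," Annals of Probability **23**, 806–816 (1995).
13. J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Foundations of Computational Mathematics **12**, 389–434 (2012).
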